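# On Structured Filtering-Clustering: A Short Proof of the Global Error Bound and Its Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Lin and Jordan stated that the dual filtering-clustering problem, posed over a product of $\ell_q$ balls, satisfies a *global error bound* for all $q\in[1,2]\cup\{+\infty\}$. From this they deduced the linear convergence of generalized dual gradient ascent (GDGA). We give one short argument that treats polyhedral and curved balls together. It needs no Hoffman bound, linear regularity theorem, set-valued analysis or equivalence with quadratic growth. For $q\in\{1,+\infty\}$, it proves the error bound as stated. For $q\in(1,2]$, the original statement is false without a further hypothesis, as a later version of their paper recognizes. There we prove the bound under a condition that we show to be necessary, so the proof covers every instance in which the statement is true. The complexity of GDGA then follows from a single one-step inequality.

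## 1 Introduction

Trend filtering [11] and convex clustering [9] both fit a model while penalizing differences between its parameters. They are special cases of the *filtering-clustering problem*

$$\min_{\beta\in\mathbb R^d}\ \Phi(\beta):=f(\beta)+\lambda\sum_{j=1}^n\|D_j\beta\|_p, \tag{1}$$

with a smooth, strongly convex loss $f$, matrices $D_j\in\mathbb R^{m\times d}$ and a parameter $\lambda>0$. The dual of (1) is a smooth problem over a product of $\ell_q$ balls, where $1/p+1/q=1$. Its objective is usually not strongly convex, so a linear rate for gradient methods needs another explanation.

Ho, Lin and Jordan [7, Theorems 3.8 and 3.11] proposed a global error bound (GEB) as that explanation, for $q\in[1,2]\cup\{+\infty\}$. Following Zhou, Zhang and So [23], they reduce the bound to the upper Lipschitz continuity of a set-valued mapping. They treat polyhedral balls through polyhedral multifunctions, and curved balls through linear regularity and Hoffman's bound [10]. The curved case has a gap. The revised paper [8] notes that an extra hypothesis is needed and assumes that $D_j\beta^*\ne0$ for every $j$, where $\beta^*$ solves (1). In convex clustering, this excludes every solution that fuses a penalized pair of points. The bound continues to be cited for convex clustering [12], so its exact range is worth knowing.

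Error bounds of this type go back to Pang [16] and to Luo and Tseng [14]. For the polyhedral case, see also [15, 19]. The shortest earlier route that we know is due to Drusvyatskiy and Lewis [5, Sections 3 and 4], who streamlined the framework of Zhou and So [22]. It has three layers. One first invokes a linear regularity theorem, either for polyhedra or under strict complementarity. One then derives quadratic growth of the objective, and finally converts growth into an error bound. The geometric difficulty sits in the first layer, which is imported. Our proof uses none of these layers and resolves the geometry with one convex combination.

Several ingredients have precedents. Tseng [18] argued by contradiction along a limiting normalized direction in his analysis of the group lasso. Restoring feasibility by moving toward a strictly feasible point is Robinson's device [17]. Our condition for curved balls is a constraint qualification of Abadie type, and Li [13] linked such qualifications to error bounds for differentiable convex inequalities. What we add is a way to combine these ideas. We separate the constraints that are tight on the whole optimal set from the others. The limiting direction respects the first group exactly, and Robinson's device repairs the second.

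**Our contributions.**

1. We give a self-contained proof of the GEB. It holds unconditionally for $q\in\{1,+\infty\}$, and under a *no-tangency* condition for $q\in(1,2]$. This condition follows from strict complementarity, and hence from the hypothesis of [8].
2. We prove that the no-tangency condition is necessary. It can fail for convex clustering of three points in the plane.
3. We derive the linear convergence of GDGA, with deterministic or stochastic subroutines, from one inequality.

**Paper Organization.** Section 2 sets up the dual problem. Section 3 proves the error bound and determines its range. Section 4 analyzes GDGA, using a lemma proved in Section 5. Section 6 contains closing remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The set $\mathbb B_q$ is the unit $\ell_q$ ball of $\mathbb R^m$, and $\mathrm{proj}$ is the Euclidean projection onto the product $\mathbb B_q^n$. The blocks of $\alpha\in\mathbb R^{mn}$ are $\alpha_1,\dots,\alpha_n$, except that the subscript $t$ counts iterations. The matrix $D$ stacks $D_1,\dots,D_n$, and we exclude the trivial case $D=0$. The statement $x_k=o(\rho_k)$ means $\|x_k\|/\rho_k\to0$, whether or not $\rho_k\to0$.

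## 2 Background

This section fixes the assumption on the loss and the property to be proved.

**Assumption 2.1.** *The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $\nabla f$ is $\ell$-Lipschitz.*

The assumption is in force throughout, so (1) has a unique solution $\beta^*$. Put $\sigma:=\|D\|^2$ and $L:=\lambda^2\sigma/\mu$. The penalty in (1) equals $\max_{\alpha\in\mathbb B_q^n}\{-\lambda\langle\alpha,D\beta\rangle\}$, which leads to the dual problem

$$\min_{\alpha\in\mathbb B_q^n}\ \bar f(\alpha):=f^*(\lambda D^\top\alpha)=\max_{\beta\in\mathbb R^d}\big\{\lambda\langle\alpha,D\beta\rangle-f(\beta)\big\}. \tag{2}$$

Let $\beta(\alpha)$ be the unique maximizer in (2). It is characterized by $\nabla f(\beta(\alpha))=\lambda D^\top\alpha$. Since $\bar f$ is finite and convex, the optimal set $\Omega^*$ of (2) is nonempty, compact and convex. Lemma 3.1 shows that $\bar f$ is differentiable, so we may define the residual

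$$R(\alpha):=\mathrm{proj}\big(\alpha-\nabla\bar f(\alpha)\big)-\alpha .$$

**Definition 1 (GEB condition).** *The GEB condition holds with constant $\tau>0$ if $\mathrm{dist}(\alpha,\Omega^*)\le\tau\|R(\alpha)\|$ for every $\alpha\in\mathbb B_q^n$.*

## 3 Global Error Bound Condition

We first record elementary facts about the objective and the constraints. We then prove the error bound and show that its hypothesis cannot be weakened.

### 3.1 Problem structure

The first lemma is standard duality. We include a proof to keep the paper self-contained.

**Lemma 3.1.** *The gradient $\nabla\bar f(\alpha)=\lambda D\beta(\alpha)$ exists and is $L$-Lipschitz. For all $\alpha,\alpha'\in\mathbb R^{mn}$,*

$$\bar f(\alpha')\ \ge\ \bar f(\alpha)+\langle\nabla\bar f(\alpha),\alpha'-\alpha\rangle+\frac\mu2\|\beta(\alpha')-\beta(\alpha)\|^2, \tag{3}$$

$$\langle\nabla\bar f(\alpha')-\nabla\bar f(\alpha),\alpha'-\alpha\rangle\ \ge\ \mu\|\beta(\alpha')-\beta(\alpha)\|^2\ \ge\ \frac{\mu\lambda^2}{\ell^2}\|D^\top(\alpha'-\alpha)\|^2. \tag{4}$$

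*Moreover, $\beta(\alpha)=\beta^*$ for every $\alpha\in\Omega^*$.*

*Proof.* Write $G(\alpha):=\lambda D\beta(\alpha)$. The function $\beta\mapsto\lambda\langle\alpha',D\beta\rangle-f(\beta)$ is $\mu$-strongly concave. Comparing its maximum with its value at $\beta(\alpha)$ gives (3), with $G$ in place of $\nabla\bar f$. Exchanging the two points and adding gives the first inequality of (4), again for $G$. The second follows from $\nabla f(\beta(\alpha))=\lambda D^\top\alpha$. Next,

$$\|G(\alpha')-G(\alpha)\|^2\ \le\ \mu L\|\beta(\alpha')-\beta(\alpha)\|^2\ \le\ L\langle G(\alpha')-G(\alpha),\alpha'-\alpha\rangle, \tag{5}$$

so $G$ is $L$-Lipschitz. Using (3) in both directions now gives $0\le\bar f(\alpha')-\bar f(\alpha)-\langle G(\alpha),\alpha'-\alpha\rangle\le L\|\alpha'-\alpha\|^2$. Hence $G=\nabla\bar f$.

Finally, a point $\alpha\in\Omega^*$ minimizes $\langle\lambda D\beta(\alpha),\cdot\rangle$ over $\mathbb B_q^n$. Thus, for every $\beta$,

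$$\Phi(\beta(\alpha))=f(\beta(\alpha))-\lambda\langle\alpha,D\beta(\alpha)\rangle\le f(\beta)-\lambda\langle\alpha,D\beta\rangle\le\Phi(\beta).\qquad\square$$

Set $g^*:=\lambda D\beta^*$ and $\mathcal J:=\{j: g_j^*\ne0\}$. The lemma and the form of (2) give two facts.

* **(F1)** If $\bar\alpha\in\Omega^*$, then $\nabla\bar f(\bar\alpha)=g^*$, and each block $\bar\alpha_j$ minimizes $\langle g_j^*,\cdot\rangle$ over $\mathbb B_q$.
* **(F2)** A feasible point that differs from an optimal point by an element of $\ker D^\top$ is optimal.

Describe $\mathbb B_q^n$ by finitely many convex $C^1$ inequalities $c_i(\alpha)\le0$. For $q\in\{1,+\infty\}$, take the $c_i$ to be affine. For $q\in(1,2]$, take one constraint per block, namely $c_j(\alpha):=\varphi(\alpha_j)-1$ with $\varphi(x):=\|x\|_q^q$. In both cases, define

$$\mathcal K:=\{i:\ c_i(\alpha)=0\text{ for all }\alpha\in\Omega^*\}.$$

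Each constraint outside $\mathcal K$ is strict at some optimal point. Averaging these points gives $\alpha^\circ\in\Omega^*$ and $\gamma>0$ such that

$$c_i(\alpha^\circ)\le-\gamma\quad\text{for all }i\notin\mathcal K. \tag{6}$$

If every constraint belongs to $\mathcal K$, take any $\alpha^\circ\in\Omega^*$ and $\gamma=1$.

The second lemma expresses the well-known curvature of $\ell_q$ balls (see, for example, [6]).

**Lemma 3.2.** *Let $q\in(1,2]$. For each $j\in\mathcal K$, all points of $\Omega^*$ have the same $j$-th block $a_j$, and $\nu_j:=\nabla\varphi(a_j)$ satisfies*

$$\langle\nu_j,x-a_j\rangle\le-\frac{q(q-1)}2\|x-a_j\|^2\quad\text{for all }x\in\mathbb B_q. \tag{7}$$

*Furthermore, $\mathcal J\subseteq\mathcal K$, and $g_j^*$ is a negative multiple of $\nu_j$ for each $j\in\mathcal J$.*

*Proof.* The function $|s|^q$ is $C^1$, and its second derivative is at least $q(q-1)$ on $[-1,1]\setminus\{0\}$. Hence $\varphi$ is $q(q-1)$-strongly convex on $\mathbb B_q$. If two optimal points had different $j$-th blocks, their midpoint would be optimal with $c_j<0$, which is impossible for $j\in\mathcal K$. Inequality (7) follows from strong convexity and $\varphi(x)\le1=\varphi(a_j)$.

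A nonzero linear function attains its minimum over $\mathbb B_q$ only on the boundary, so (F1) gives $\mathcal J\subseteq\mathcal K$. For $j\in\mathcal J$, it also places $-g_j^*$ in the normal cone of $\mathbb B_q$ at $a_j$, which is the ray generated by $\nu_j$. $\square$

### 3.2 GEB condition holds in the absence of tangency

For curved balls, the only obstruction is a direction that leaves $\bar f$ unchanged and grazes one of the balls.

**Definition 2 (NT condition).** *Let $q\in(1,2]$. The* no-tangency *(NT) condition holds if every solution $u\in\mathbb R^{mn}$ of*

$$D^\top u=0,\qquad u_j=0\ \ (j\in\mathcal J),\qquad\langle\nu_j,u_j\rangle\le0\ \ (j\in\mathcal K) \tag{8}$$

*satisfies $u_j=0$ for all $j\in\mathcal K$.*

**Theorem 3.3.** *For $q\in\{1,+\infty\}$, problem (2) satisfies the GEB condition. For $q\in(1,2]$, it satisfies the GEB condition if and only if the NT condition holds.*

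We prove the error bound here, and the "only if" part in Section 3.3.

*Proof of the error bound.* Suppose that no constant $\tau$ works. Then there are points $\alpha^k\in\mathbb B_q^n$ with

$$\rho_k:=\mathrm{dist}(\alpha^k,\Omega^*)>0,\qquad r^k:=R(\alpha^k)=o(\rho_k).$$

Write $\alpha^k=\bar\alpha^k+\rho_ku^k$ with $\bar\alpha^k\in\Omega^*$ and $\|u^k\|=1$. Passing to a subsequence, assume $u^k\to u$. Then

$$z^k:=\bar\alpha^k+\rho_ku=\alpha^k+o(\rho_k).$$

We will find an optimal point within $o(\rho_k)$ of $z^k$, which contradicts the definition of $\rho_k$.

*Step 1: $D^\top u=0$.* Put $y^k:=\nabla\bar f(\alpha^k)-g^*$, so that $\|y^k\|\le L\rho_k$. Since $\alpha^k+r^k$ is the projection of $\alpha^k-\nabla\bar f(\alpha^k)$ and $\bar\alpha^k$ is feasible, we have $\langle y^k+g^*+r^k,\ \rho_ku^k+r^k\rangle\le0$. Rearranging,

$$\langle y^k,\rho_ku^k\rangle+\sum_{j=1}^n\langle g_j^*,\ \alpha_j^k+r_j^k-\bar\alpha_j^k\rangle\ \le\ (L+1)\rho_k\|r^k\|=o(\rho_k^2). \tag{9}$$

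Each term on the left is nonnegative, by (4) and (F1), so each is $o(\rho_k^2)$. By (4), the first term is at least $\mu\lambda^2\ell^{-2}\rho_k^2\|D^\top u^k\|^2$. Hence $D^\top u=0$.

*Step 2: $c_i(z^k)\le0$ for all $i\in\mathcal K$.* Let $q\in\{1,+\infty\}$. Since $c_i$ is affine and vanishes at $\bar\alpha^k$, we have $\rho_k\langle\nabla c_i,u^k\rangle=c_i(\alpha^k)\le0$. In the limit $\langle\nabla c_i,u\rangle\le0$, so $c_i(z^k)=\rho_k\langle\nabla c_i,u\rangle\le0$.

Let $q\in(1,2]$. For $j\in\mathcal J$, Lemma 3.2 bounds the $j$-th summand in (9) from below by a fixed positive multiple of $\|\rho_ku_j^k+r_j^k\|^2$. Hence $u_j=0$. For $j\in\mathcal K$, inequality (7) gives $\langle\nu_j,u_j^k\rangle\le0$, and so $\langle\nu_j,u_j\rangle\le0$. Thus $u$ solves (8). By the NT condition, $z_j^k=a_j$ and $c_j(z^k)=0$ for every $j\in\mathcal K$.

*Step 3: repairing the other constraints.* The $c_i$ are Lipschitz on bounded sets and $\alpha^k$ is feasible. Therefore $\xi_k:=\max\{0,\max_ic_i(z^k)\}=o(\rho_k)$. Define

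$$w^k:=\frac{\gamma z^k+\xi_k\alpha^\circ}{\gamma+\xi_k}=z^k+o(\rho_k).$$

For $i\in\mathcal K$, convexity and Step 2 give $c_i(w^k)\le0$. For $i\notin\mathcal K$, convexity and (6) give

$$c_i(w^k)\le\frac{\gamma\xi_k-\xi_k\gamma}{\gamma+\xi_k}=0.$$

So $w^k$ is feasible. It is a convex combination of the optimal points $\bar\alpha^k$ and $\alpha^\circ$, plus a multiple of $u\in\ker D^\top$. By (F2), $w^k\in\Omega^*$. Hence $\rho_k\le\|\alpha^k-w^k\|=o(\rho_k)$, a contradiction. $\square$

The projection inequality in Step 1 is standard and also appears in [7], where the terms involving $g^*$ are discarded. Keeping them lets the curvature of the balls act directly.

**Remark 3.4.** The NT condition holds trivially if $D$ has full row rank. It also holds trivially if $\mathcal K=\mathcal J$. This equality is strict complementarity: some dual solution has $\|\alpha_j\|_q<1$ whenever $D_j\beta^*=0$. The hypothesis $\mathcal J=\{1,\dots,n\}$ of [8] is a special case, so Theorem 3.3 contains both error bound theorems of the revised paper.

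### 3.3 GEB condition fails in the presence of tangency

*Proof of the "only if" part of Theorem 3.3.* Let $u$ solve (8), with $u_{j_0}\ne0$ for some $j_0\in\mathcal K$. For $s\downarrow0$, put

$$z(s):=\alpha^\circ+su,\qquad\alpha_j(s):=\frac{z_j(s)}{\max\{1,\|z_j(s)\|_q\}}.$$

For $j\in\mathcal K$, we have $\varphi(z_j(s))=1+s\langle\nu_j,u_j\rangle+o(s)\le1+o(s)$. For $j\notin\mathcal K$, inequality (6) gives $\varphi(z_j(s))<1$ when $s$ is small. Hence the feasible point $\alpha(s)$ equals $z(s)+o(s)$. By Lemma 3.2,

$$\mathrm{dist}(\alpha(s),\Omega^*)\ \ge\ \|\alpha_{j_0}(s)-a_{j_0}\|=s\|u_{j_0}\|+o(s).$$

On the other hand, $\alpha_j(s)=a_j$ for all $j\in\mathcal J$. So $\alpha(s)$ minimizes $\langle g^*,\cdot\rangle$ over $\mathbb B_q^n$, which means that $\alpha(s)=\mathrm{proj}(\alpha(s)-g^*)$. Also $g^*=\nabla\bar f(z(s))$, because $D^\top u=0$. Since the projection is nonexpansive,

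$$\|R(\alpha(s))\|\le\|\nabla\bar f(\alpha(s))-\nabla\bar f(z(s))\|\le L\|\alpha(s)-z(s)\|=o(s).$$

The last two displays rule out every constant $\tau$. $\square$

**Example 3.5 (Convex clustering of three points).** Let $q\in(1,2]$ and $\lambda=1$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take the data $x=(-2e_1,0,2e_1)$, the loss $f(\beta)=\frac12\|\beta-x\|^2$, and $D_{ij}\beta=\beta_i-\beta_j$ for $1\le i<j\le3$. Up to a constant, $\bar f(\alpha)=\frac12\|x+D^\top\alpha\|^2$, where

$$x+D^\top\alpha=(\alpha_{12}+\alpha_{13}-2e_1,\ \ \alpha_{23}-\alpha_{12},\ \ 2e_1-\alpha_{13}-\alpha_{23}).$$

On $\mathbb B_q^3$, this vector vanishes exactly when all three blocks equal $e_1$. Thus $\beta^*=0$, the set $\mathcal J$ is empty, and every block lies in $\mathcal K$ with normal $qe_1$. The nonzero vector $(u_{12},u_{13},u_{23})=(e_2,-e_2,e_2)$ solves (8), so the GEB condition fails.

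Theorem 3.11 of [7] is therefore false as stated, for every $q\in(1,2]$. The gap is in Proposition 3.10 there, which drops the ball constraints from the description of $\Omega^*$ on the blocks with $g_j^*=0$.

## 4 Algorithmic Framework

We now pass from the error bound to the complexity of GDGA.

### 4.1 Generalized dual gradient ascent

GDGA [7] is an inexact projected gradient method for (2). It starts from $\alpha_0\in\mathbb B_q^n$ and uses a step size $\eta>0$. At iteration $t$, a subroutine returns a point $\beta_t$, and the dual variable is updated:

$$\delta_t:=\|\beta_t-\beta(\alpha_t)\|\le\hat\varepsilon,\qquad\alpha_{t+1}:=\mathrm{proj}(\alpha_t-\eta\lambda D\beta_t). \tag{10}$$

We track the gap $\Delta_t:=\bar f(\alpha_t)-\min_{\mathbb B_q^n}\bar f$.

### 4.2 Complexity of GDGA

The analysis rests on the following lemma, proved in Section 5.

**Lemma 4.1.** *Suppose that the GEB condition holds with constant $\tau$ and that $\eta\le1/(2L)$. Then, for any choice of $\beta_t$,*

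$$\Big(1+\frac\eta{2\tau}\Big)\Delta_{t+1}\le\Delta_t+\eta\mu L\,\delta_t^2 .$$

**Theorem 4.2 (Complexity of GDGA).** *Under the hypotheses of Lemma 4.1, let $\varepsilon>0$ and $\hat\varepsilon^2\le\min\{\varepsilon/4,\ \varepsilon/(32\tau L)\}$. Then $\|\beta_t-\beta^*\|^2\le\varepsilon$ whenever*

$$t\ \ge\ \Big(1+\frac{2\tau}\eta\Big)\log\frac{16\Delta_0}{\mu\varepsilon}. \tag{11}$$

*If the subroutine is stochastic and guarantees only $\mathbb E[\delta_t^2]\le\hat\varepsilon^2$, then $\mathbb E\|\beta_t-\beta^*\|^2\le\varepsilon$ for the same $t$.*

*Proof.* Iterating Lemma 4.1 and summing the geometric series gives

$$\Delta_t\le\Big(1+\frac\eta{2\tau}\Big)^{-t}\Delta_0+2\tau\mu L\hat\varepsilon^2 .$$

Inequality (3) at an optimal point, together with (F1), gives $\frac\mu2\|\beta(\alpha_t)-\beta^*\|^2\le\Delta_t$. Therefore

$$\|\beta_t-\beta^*\|^2\le2\delta_t^2+\frac{4\Delta_t}\mu\le2\hat\varepsilon^2+8\tau L\hat\varepsilon^2+\frac{4\Delta_0}\mu\Big(1+\frac\eta{2\tau}\Big)^{-t}.$$

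The three terms are at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. For the last one, use (11) and $\log(1+x)\ge x/(1+x)$. Lemma 4.1 holds on every sample path and is linear in $\Delta_t$, $\Delta_{t+1}$ and $\delta_t^2$, so the same computation applies to expectations. $\square$

**Remark 4.3 (Comparison with [7, Theorem 4.1 and Corollary 4.2]).** Put $M:=17\tau^2+14\tau+1$. The step sizes allowed in [7] satisfy $\eta<1/(4L)$. Its tolerance satisfies $\hat\varepsilon^2\le\varepsilon/4$ and $\hat\varepsilon^2\le\varepsilon\lambda^2\mu^2\tau/(16\ell CM)$, with a constant $C\ge2\tau^2\lambda^4\sigma/M$. As $\mu\le\ell$, this gives $\hat\varepsilon^2\le\varepsilon/(32\tau L)$. So Theorem 4.2 applies to all those parameters.

The iteration count stated in [7] is

$$\frac M{\tau\lambda^2\eta}\log\frac{16\ell\Delta_0}{\mu^2\varepsilon}.$$

Its derivation uses $\lambda\le1$ (in Lemma 7.1 there) and $\eta\le1$ (in Lemma 7.2). In that range $M/(\tau\lambda^2\eta)\ge1+2\tau/\eta$, so (11) implies it. The factor $\lambda^{-2}$ cannot be correct for all $\lambda$. Indeed, for $\lambda\ge1$ and $c\ge1$, replacing $(\lambda,D)$ by $(c\lambda,D/c)$ preserves $\tau$, the allowed step sizes and the exact iterates, yet divides the stated count by $c^2$. Bound (11) is invariant under this rescaling.

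Without the error bound, the linear rate itself can fail.

**Example 4.4.** Let $q=2$, $n=d=1$, $m=2$, $\lambda=1$, $D=(1,0)^\top$ and $f(\beta)=\frac12(\beta+1)^2$. Then $\beta^*=0$. Run (10) with exact subproblems from $\alpha_0=(0,1)$, and write $\alpha_t=(x_t,y_t)$. We have $\beta_t=x_t-1$, and $\alpha_{t+1}$ is the normalization of $(x_t+\eta(1-x_t),\,y_t)$. The iterates stay on the unit circle with $x_t\ge0$ and $y_t>0$.

Since $1-x_t=y_t^2/(1+x_t)\le y_t$, the ratio $x_t/y_t$ grows by at most $\eta$ per step. Hence, for every $\eta>0$,

$$|\beta_t-\beta^*|\ \ge\ \frac{y_t^2}2\ \ge\ \frac1{2(1+\eta^2t^2)} .$$

## 5 Proofs

It remains to prove Lemma 4.1. We compare both the remaining gap and the decrease with one subgradient at the new iterate. This is a familiar pattern for exact proximal gradient steps [2, 21], and the bound on the residual below is the one in [5, Theorem 3.5].

*Proof of Lemma 4.1.* Define

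$$v:=\frac{\alpha_t-\alpha_{t+1}}\eta-\lambda D\beta_t,\qquad w:=\nabla\bar f(\alpha_{t+1})+v .$$

By the update in (10), $v$ is normal to $\mathbb B_q^n$ at $\alpha_{t+1}$. Thus $\alpha_{t+1}=\mathrm{proj}(\alpha_{t+1}+v)$, and nonexpansiveness gives $\|R(\alpha_{t+1})\|\le\|w\|$. Normality, (3) and (5) also give, for every $\alpha\in\mathbb B_q^n$,

$$\bar f(\alpha)-\bar f(\alpha_{t+1})\ \ge\ \langle w,\alpha-\alpha_{t+1}\rangle+\frac1{2L}\|\nabla\bar f(\alpha)-\nabla\bar f(\alpha_{t+1})\|^2. \tag{12}$$

First let $\alpha$ be the point of $\Omega^*$ nearest to $\alpha_{t+1}$. Then (12) and the GEB condition yield

$$\Delta_{t+1}\le\|w\|\,\mathrm{dist}(\alpha_{t+1},\Omega^*)\le\tau\|w\|^2. \tag{13}$$

Next let $\alpha=\alpha_t$. Put $y:=\nabla\bar f(\alpha_{t+1})-\nabla\bar f(\alpha_t)$ and $e:=\lambda D(\beta_t-\beta(\alpha_t))$. Then $\alpha_t-\alpha_{t+1}=\eta(w-y+e)$ and $\|e\|^2\le\mu L\delta_t^2$. Since $1/(2L)\ge\eta$, inequality (12) gives

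$$\begin{aligned}\frac{\Delta_t-\Delta_{t+1}}\eta&\ \ge\ \langle w,w-y+e\rangle+\|y\|^2\\&\ =\ \frac{\|w\|^2}2+\Big\|\frac w2-y\Big\|^2+\Big\|\frac w2+e\Big\|^2-\|e\|^2\ \ge\ \frac{\Delta_{t+1}}{2\tau}-\mu L\delta_t^2,\end{aligned}$$

where the last step uses (13). $\square$

## 6 Discussion

The global error bound follows from one projection inequality, one limiting direction and one convex combination. The argument also shows where the two kinds of ball differ. A limit of feasible directions still satisfies a tight affine constraint, but it may be tangent to a curved one. The NT condition excludes exactly the tangencies that matter.

Such tangencies are exceptional. For a proper convex function $\Psi$ and almost every $v$, any minimizer $\beta$ of $\Psi-\langle v,\cdot\rangle$ has $v$ in the relative interior of $\partial\Psi(\beta)$ [4]. In our setting, $\partial\Phi(\beta^*)=\nabla f(\beta^*)-\lambda D^\top F$, where $F$ is the set of minimizers of $\langle g^*,\cdot\rangle$ over $\mathbb B_q^n$. Linear maps commute with relative interiors, so $0\in\mathrm{ri}\,\partial\Phi(\beta^*)$ provides a dual solution in $\mathrm{ri}\,F$. For $q\in(1,2]$, this means $\mathcal K=\mathcal J$. With the loss $\frac12\|\beta-x\|^2$, the GEB condition therefore holds for almost every data vector $x$. Theorem 4.2 then applies to the dual projected gradient methods used for convex clustering [3, 20].

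Like the proof in [7], ours uses compactness and gives no numerical value for $\tau$. For polyhedral constraints, the analyses in [1, 15, 19] express their rates through Hoffman constants and remain preferable when such an estimate is wanted.
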